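# Variable Selection from a Binary Surrogate and Validation Data: Sharp Smoothness Thresholds under Independent Noise and Gaussian Random Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

This article studies nonparametric regression on a fixed number $p$ of continuous covariates that are never observed together with the response. A primary sample records the response and a surrogate, and a validation sample records the covariates and the surrogate. No error model is fitted. The regression noise is independent of the covariates and the surrogate, and its law is unknown. When the surrogate takes finitely many values, conditional means cannot identify the model. We show that the full distributions typically do, even for a binary surrogate. Here "typically" means almost surely, when the covariate densities at the surrogate levels are smooth functions on $[0,1]^p$ perturbed by independent Gaussian cosine series with coefficients of order $|k|^{-\gamma}$, $\gamma>p/2$.

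For such laws, all additive regression functions of Hölder smoothness $r$ are identified up to a constant if $r>\gamma+1/2$, and identification fails if $r<\gamma+1/2$. Without additivity, the threshold is $\max\{p,\gamma+1/2\}$. The same thresholds hold with no surrogate if the noise law is known. Above the threshold, a penalized two-stage procedure selects the active covariates consistently for every noise law. It converges at a polynomial rate when the modulus of the noise characteristic function has a polynomial lower bound.

**Keywords:** additive models, identification, measurement errors, unlinked regression, validation data, variable selection

## 1. INTRODUCTION

Let a response $Y$ be related to covariates $X=(X^1,\dots,X^p)\in\chi=[0,1]^p$ through

$$Y=f(X)+\varepsilon,\qquad f(x)=\mu+\sum_{s=1}^p f_s(x^s). \tag{1}$$

In the primary sample $\{(Y_i,W_i)\}_{i=1}^n$, a surrogate $W$ is recorded in place of $X$. All information about the relation between $X$ and $W$ comes from an independent validation sample $\{(X_j,W_j)\}_{j=n+1}^{n+m}$. The aim is to find the nonzero components and estimate them. We ask how much the surrogate must reveal for this to be possible, both in (1) and when $f$ is not additive.

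With exactly observed covariates, Huang, Horowitz and Wei (2010) proved selection consistency for the adaptive group Lasso. Liang and Li (2009) and Ma and Li (2010) studied selection in parametric and semiparametric measurement error models. Lee and Sepanski (1995) and Chen, Hong and Tamer (2005) used validation data in place of an error model for finite-dimensional parameters. Yin and Liu, whose article is our starting point, proposed a two-stage group Lasso for (1) based on the equation $E(Y\mid W)=E\{f(X)\mid W\}$.

The assumptions of Yin and Liu do not ensure identification. They allow $X$ and $W$ to be independent and uniform, in which case permuting the components leaves the law of the data unchanged. The usual remedy is to assume completeness, that is, injectivity of $g\mapsto E\{g(X)\mid W\}$ (Newey and Powell 2003). If $W$ takes $q$ values, however, there are only $q$ equations for an infinite-dimensional unknown, so completeness always fails. Even in a sparse linear model, the number of moment equations must be at least twice the sparsity level (Schur et al. 2026).

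Two lines of work use distributions rather than means. In unlinked regression, only the marginal laws of $X$ and $Y$ are available. Identification there has relied on a known noise law together with monotonicity (Rigollet and Weed 2019; Balabdaoui, Doss and Durot 2021; Slawski and Sen 2022) or linearity (Balabdaoui, Slawski and Steffani 2025). In instrumental regression, Dunker et al. (2014) and Loh (2019) exploit a binary instrument that is independent of the error. Loh proves identification for a topologically generic set of laws, which is the closest result to ours that we know. It requires $Y$, $X$ and the instrument to be observed on the same unit.

In this paper, we assume that $\varepsilon$ is independent of $(X,W)$, and we generate the law of $(X,W)$ by Gaussian perturbations of regularity $\gamma$. For a surrogate with $2\le q<\infty$ values, the smoothness required for almost sure identification is as follows.

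| Class of regression functions | Identified if | Not identified if |
|---|---|---|
| additive, smoothness $r$ | $r>\gamma+1/2$ | $r<\gamma+1/2$ |
| unrestricted, smoothness $r$ | $r>\max\{p,\gamma+1/2\}$ | $r<\max\{p,\gamma+1/2\}$ |

The number $\gamma+1/2$ is the smoothness of the marginal distribution functions of the covariates. The number $p$ is the threshold in the Morse–Sard theorem. For $r<p$, the unrestricted class is not identified under any law with a finite-valued surrogate and an absolutely continuous $X$. Above the thresholds we also obtain a stability inequality and consistent variable selection.

The positive proof compares metric entropy with small-ball probabilities, as in the finite-dimensional embedding theorems of Sauer, Yorke and Casdagli (1991). It also uses Maurey's empirical method (Pisier 1981), Yomdin's (1983) quantitative Sard theorem, and the reduction of a least singular value to distances between rows (Rudelson and Vershynin 2008). The counterexample for $r<p$ combines a construction of Whitney's (1935) type with a fixed point argument.

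Section 2 introduces the procedure, and Section 3 states the theorems. Sections 4 and 5 treat computation and examples, and Section 6 discusses limitations. The proofs are in the Appendix.

## 2. VARIABLE SELECTION VIA CHARACTERISTIC FUNCTIONS

For $r>0$, put $k=\lceil r\rceil-1$. Let $\|g\|_r$ be the maximum of the supremum norms of the derivatives of $g$ up to order $k$ and the $(r-k)$-Hölder constants of those of order $k$. Let $\mathcal C^r$ be the functions on $\chi$ with $\|g\|_r<\infty$, and $\mathcal A^r$ its additive members. We write $\mathcal F$ for either class, and $\mathcal F(L)=\{g\in\mathcal F:\|g\|_r\le L\}$.

Let $S(g)$ be the set of coordinates on which $g$ depends. Since a constant can be moved between $f$ and $\varepsilon$, we measure errors by $\operatorname{osc}g=\max g-\min g$. For additive functions,
$$\operatorname{osc}(f-g)=\sum_s\operatorname{osc}(f_s-g_s).$$
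The strength $\delta_s(f)$ of covariate $s$ is the largest change in $f$ obtainable by changing $x^s$ alone. In (1), it equals $\operatorname{osc}f_s$.

Fix disjoint sets $A_0,A_1$ of values of $W$. For $w=0,1$, define $\nu_w$ by $P(X\in dx,\,W\in A_w)=\nu_w(x)\,dx$, and put

$$\Phi_w(t;g)=\int_\chi e^{itg(x)}\nu_w(x)\,dx,\qquad \psi_w(t)=E\{e^{itY}1(W\in A_w)\}.$$

If $\varepsilon$ is independent of $(X,W)$ and has characteristic function $\varphi_\varepsilon$, then $\psi_w(t)=\varphi_\varepsilon(t)\Phi_w(t;f)$. Hence

$$\psi_0(t)\Phi_1(t;g)-\psi_1(t)\Phi_0(t;g)=\varphi_\varepsilon(t)\det M_{f,g}(t),\qquad
M_{f,g}(t)=\begin{pmatrix}\Phi_0(t;f)&\Phi_0(t;g)\\ \Phi_1(t;f)&\Phi_1(t;g)\end{pmatrix}. \tag{2}$$

The left side vanishes at $g=f$, whatever the noise law.

In the first stage, we estimate $\Phi_w$ and $\psi_w$ by

$$\hat\Phi_w(t;g)=\frac1m\sum_{j=n+1}^{n+m}e^{itg(X_j)}1(W_j\in A_w),\qquad
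\hat\psi_w(t)=\frac1n\sum_{j=1}^n e^{itY_j}1(W_j\in A_w).$$

With the probability measure $\Pi(dt)=2(1+t)^{-3}dt$ on $(0,\infty)$, define

$$\hat D(g)=\int\big|\hat\psi_0(t)\hat\Phi_1(t;g)-\hat\psi_1(t)\hat\Phi_0(t;g)\big|\,\Pi(dt).$$

In the second stage, put $N=\min\{n,m\}$ and $\lambda=N^{-1/4}$. Let $\hat f\in\mathcal F(L)$ minimize

$$\hat D(g)+\lambda|S(g)| \tag{3}$$

over $\mathcal F(L)$ to within $\lambda/3$. The selected set is $\hat S=S(\hat f)$.

## 3. SOME THEORETICAL RESULTS

For $k\in\{0,1,\dots\}^p$, let $e_k$ be $\prod_s\cos(\pi k_sx^s)$, normalized in $L^2(\chi)$. Fix $\sigma>0$ and $\gamma>p/2$. Let $Z_0,Z_1,\dots$ be independent copies of

$$Z=\sigma\sum_k(1+|k|)^{-\gamma}\xi_ke_k,$$

where the $\xi_k$ are independent standard normal variables. This field is continuous, and it is uniformly as small as desired with positive probability. We use the following conditions.

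**Assumption 1.** The two samples are independent, each is i.i.d., and $(X,W)$ has the same law in both. The response is $Y=f(X)+\varepsilon$, with $\varepsilon$ independent of $(X,W)$.

**Assumption 2.** For $w=0,1$, we have $\nu_w=c_w(\nu_w^\circ+Z_w)$. Here $\nu_w^\circ\in C^\infty(\chi)$ is fixed, and $c_w>0$ is a normalizing factor that may depend on the fields.

**Assumption 3.** Either $\mathcal F=\mathcal A^r$ with $r>\gamma+1/2$, or $\mathcal F=\mathcal C^r$ with $r>\max\{p,\gamma+1/2\}$.

The fields are drawn once, to generate the population, and only realizations with $\nu_w\ge0$ are relevant. "Almost surely" refers to this draw. The exceptional set does not depend on $f$ or on the noise law, so both may be chosen after the population.

**Theorem 3.1.** *Under Assumptions 2 and 3, the following statements hold almost surely. In (a) and (b), $f,g\in\mathcal F$ are arbitrary, and $\varepsilon,\varepsilon'$ are arbitrary random variables independent of $(X,W)$.*

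*(a) If $(f(X)+\varepsilon,W)$ and $(g(X)+\varepsilon',W)$ have the same law, then $f-g$ is constant.*

*(b) If $f(X)+\varepsilon$ and $g(X)+\varepsilon$ have the same law given $W\in A_0$, then $f=g$. This part needs Assumption 2 only for $w=0$, so it covers a constant $W$.*

*(c) There is $A=A(p,r,\gamma)<\infty$ with the following property. For each $L$ there is $c>0$, depending also on the law of $(X,W)$, such that*

$$\sup_{0<t\le\delta^{-A}/c}|\det M_{f,g}(t)|\ge c\,\delta^A$$

*whenever $f,g\in\mathcal F(L)$, $0<\delta\le1$ and $\operatorname{osc}(f-g)\ge\delta$.*

The next theorem gives two obstructions. Neither involves a random law.

**Theorem 3.2.** *Suppose that $X$ has a density and that $W$ takes finitely many values.*

*(a) Let $r>1$, and suppose that every function $u\mapsto P(X^s\le u,\,W=w)$ has Hölder smoothness $r$ on $[0,1]$. Then there are functions $f_1,\dots,f_p$ of smoothness $r$ such that the $2p$ variables $\pm f_s(X^s)$ have a common nondegenerate law, and each is independent of $W$.*

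*(b) Let $0<r<p$. Then there are $f,g\in\mathcal C^r$ with disjoint supports such that $f(X)$ and $g(X)$ have a common nondegenerate law, and each is independent of $W$.*

Together these results locate the thresholds.

**Theorem 3.3.** *Let $W\in\{0,\dots,q-1\}$. Let the joint density of $(X,W)$ be proportional to $\nu_w^\circ(x)+Z_w(x)$, with positive $\nu_w^\circ\in C^\infty(\chi)$, conditionally on these functions being nonnegative. Put*

$$r_0=\gamma+\tfrac12\ \text{ for }\mathcal F=\mathcal A^r,\qquad r_0=\max\{p,\gamma+\tfrac12\}\ \text{ for }\mathcal F=\mathcal C^r.$$

*(a) If $r>r_0$, then almost surely every $f\in\mathcal F$ is identified within $\mathcal F$ up to a constant, provided that $q\ge2$ or the noise law is known.*

*(b) If $r<r_0$, then almost surely identification fails for some $f\in\mathcal F$, even with a known noise law. Moreover, no procedure selects $S(f)$ consistently for all $f\in\mathcal F$ and all noise laws.*

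We now turn to the procedure of Section 2. Probabilities in the next two theorems refer to sampling from a fixed population.

**Theorem 3.4.** *Under Assumptions 1–3, the following statements hold almost surely, for every $L$ and every $f\in\mathcal F(L)$.*

*(a) For every noise law, every $\delta>0$ and all sufficiently large $N$,*

$$P\{\hat S=S(f)\text{ and }\operatorname{osc}(\hat f-f)<\delta\}\ge1-e^{-c\sqrt N}.$$

*(b) Fix $c_1,\beta>0$. For suitable $C,\kappa>0$, put*

$$\delta_N=\begin{cases}CN^{-\kappa}&\text{if }|\varphi_\varepsilon(t)|\ge c_1(1+|t|)^{-\beta}\text{ for all }t,\\ C(\log N)^{-\kappa}&\text{if }|\varphi_\varepsilon(t)|\ge c_1\exp(-|t|^\beta/c_1)\text{ for all }t.\end{cases}$$

*For $N\ge N_0$, with probability at least $1-e^{-c\sqrt N}$, we have $\operatorname{osc}(\hat f-f)\le\delta_N$. On the same event, $\hat S=S(f)$ if $\delta_s(f)>\delta_N$ for all $s\in S(f)$. The constants are uniform over $f\in\mathcal F(L)$ and over noise laws satisfying the stated bound.*

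For Gaussian noise and a finite-valued surrogate, a logarithmic estimation rate cannot be avoided.

**Theorem 3.5.** *Let Assumption 1 hold with $\varepsilon\sim N(0,1)$ and any law of $(X,W)$ for which $W$ takes finitely many values. For $r>1$ and $L>0$ there is $c>0$ such that, whatever the validation size,*

$$\liminf_{n\to\infty}\ \inf_{\tilde f}\ \sup_{f\in\mathcal A^r(L)}P\Big\{\operatorname{osc}(\tilde f-f)\ge c\Big(\frac{\log\log n}{\log n}\Big)^r\Big\}\ge\frac12 .$$

## 4. COMPUTATION

### 4.1. A finite algorithm

Since $\int t\,\Pi(dt)=1$, the function $\hat D$ is 1-Lipschitz in the supremum norm. The following steps therefore produce a measurable $\hat f$ of the required accuracy.

**Step 1.** For each $S\subset\{1,\dots,p\}$, choose a finite $(\lambda/3)$-net of $\{g\in\mathcal F(L):S(g)\subset S\}$ inside that set.

**Step 2.** Evaluate (3) on these nets and return a minimizer.

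Under Assumption 3, at most $\exp(CN^{1/4})$ candidates are needed. We make no claim of computational efficiency.

### 4.2. Choosing the tuning parameters

The penalty $\lambda$ involves no unknown quantity. If $L$ is unknown, take the least positive integer for which $\min_{\mathcal F(L)}\hat D\le\lambda$, or $L=1$ if there is none. Theorem 3.4(a) remains valid for this choice, as shown in Section 8.4.

## 5. EXAMPLES

**Example 1.** Let $X$ be uniform and $W\in\{0,1,2\}$. Put $P(W=w\mid X=x)=1/3+Z_w(x)$ for $w=0,1$, conditionally on these defining valid probabilities. The law of $X$ is invariant under permutations, and conditional means give only three equations. Nevertheless, almost surely every $C^\infty$ regression function of all $p$ covariates is identified up to a constant, with unknown independent noise.

**Example 2.** Let $p=1$ and $\gamma=1$, so that the density of $X$ has the regularity of Brownian motion. Let $W$ be constant and the noise law known. Almost surely, the two marginal laws identify every regression function of smoothness greater than $3/2$, monotone or not. The value $3/2$ cannot be lowered.

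**Example 3.** For $p=10$ and $\gamma=6$, the threshold is $6.5$ for additive functions and $10$ for unrestricted functions. In general, additivity lowers the threshold exactly when $\gamma<p-1/2$.

## 6. DISCUSSION

Under independent noise, validation data can identify a nonparametric regression even when the surrogate carries one bit. The information comes from the fine structure of the covariate densities. A regression function transfers that structure to the law of the response, and a different sufficiently smooth function cannot reproduce it.

This mechanism also limits the results. They hold for almost every law in the sense of Assumption 2, and Theorem 3.2(a) shows that they fail for infinitely smooth densities with a finite-valued surrogate. Independence of the noise is stronger than the conditional mean restriction used by Yin and Liu. The exponents in Theorem 3.4(b) are not claimed to be optimal, and we have not studied finite-sample performance. The critical case $r=r_0$ and the case of growing $p$ remain open.

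## 7. REFERENCES

Balabdaoui, F., Doss, C. R. and Durot, C. (2021). Unlinked monotone regression. *J. Mach. Learn. Res.* 22(172), 1–60.

Balabdaoui, F., Slawski, M. and Steffani, J. (2025). Identifiability in unlinked linear regression: some results and open problems. arXiv:2507.14986.

Chen, X., Hong, H. and Tamer, E. (2005). Measurement error models with auxiliary data. *Rev. Econ. Stud.* 72, 343–366.

Dunker, F., Florens, J.-P., Hohage, T., Johannes, J. and Mammen, E. (2014). Iterative estimation of solutions to noisy nonlinear operator equations in nonparametric instrumental regression. *J. Econometrics* 178, 444–455.

Huang, J., Horowitz, J. L. and Wei, F. (2010). Variable selection in nonparametric additive models. *Ann. Statist.* 38, 2282–2313.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14(2), 3–86.

Lee, L.-F. and Sepanski, J. H. (1995). Estimation of linear and nonlinear errors-in-variables models using validation data. *J. Amer. Statist. Assoc.* 90, 130–140.

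Liang, H. and Li, R. (2009). Variable selection for partially linear models with measurement errors. *J. Amer. Statist. Assoc.* 104, 234–248.

Loh, I. (2019). Nonparametric identification and estimation with independent, discrete instruments. arXiv:1906.05231.

Ma, Y. and Li, R. (2010). Variable selection in measurement error models. *Bernoulli* 16, 274–300.

Newey, W. K. and Powell, J. L. (2003). Instrumental variable estimation of nonparametric models. *Econometrica* 71, 1565–1578.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

Rigollet, P. and Weed, J. (2019). Uncoupled isotonic regression via minimum Wasserstein deconvolution. *Inf. Inference* 8, 691–717.

Rudelson, M. and Vershynin, R. (2008). The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.* 218, 600–633.

Sauer, T., Yorke, J. A. and Casdagli, M. (1991). Embedology. *J. Stat. Phys.* 65, 579–616.

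Schur, F., Pfister, N., Ding, P., Mukherjee, S. and Peters, J. (2026). Many experiments, few repetitions, unpaired data, and sparse effects: is causal inference possible? arXiv:2601.15254.

Slawski, M. and Sen, B. (2022). Permuted and unlinked monotone regression in $\mathbb R^d$: an approach based on mixture modeling and optimal transport. arXiv:2201.03528.

Whitney, H. (1935). A function not constant on a connected set of critical points. *Duke Math. J.* 1, 514–517.

Yin, Z. and Liu, F. Article on variable selection for nonparametric additive models with measurement errors and validation data. The title and date do not appear in the copy consulted.

Yomdin, Y. (1983). The geometry of critical and near-critical values of differentiable mappings. *Math. Ann.* 264, 495–515.

Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer.

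## 8. APPENDIX

### 8.1. Proof of Theorem 3.1

The factors $c_w$ only rescale the rows of $M_{f,g}$, so we take $c_w=1$. It suffices to treat one integer $L$ at a time. The constants $C,c>0$ in Lemmas 1–4 are nonrandom and do not depend on $T$, $\delta$, $f$ or $g$.

Assumption 3 gives $r>1$. Put $a=\min\{1,r-1\}$. Gradients of members of $\mathcal F(L)$ are bounded by a constant $L_1\ge1$ and are $a$-Hölder with constant $L_1$. By Kolmogorov and Tikhomirov (1959), $\mathcal F(L)$ has an $\eta$-net in the supremum norm with log-cardinality at most

$$C\eta^{-1/r}\ \text{ for }\mathcal A^r,\qquad C\eta^{-p/r}\ \text{ for }\mathcal C^r. \tag{4}$$

For a large integer $T$, index vectors in $\mathbb C^T$ by $t=T+1,\dots,2T$, and put $\|z\|_T^2=T^{-1}\sum_t|z_t|^2$. A *cell* is an interval $[j/T,(j+1)/T)$.

Call a sequence of nonrandom sets $\mathcal Z_T\subset\mathbb C^T$ *negligible* if, for some $b>0$ and all large $T$, the set $\mathcal Z_T$ is covered by at most $\exp(T^{1-b})$ balls of $\|\cdot\|_T$-radius $T^{-\gamma-b}$. Finite sums and differences of negligible sequences are negligible.

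Lemmas 1 and 2 reduce $\mathcal F(L)$ to few candidates. Lemma 3 bounds the failure probability for one pair of candidates, and Lemma 4 takes the union bound.

**Lemma 1.** *Fix $0<\theta<1$ and $L'>0$. The following sets are negligible.*

*(i) The vectors $\big(\int(e^{itg}-e^{itg'})\alpha\,dx\big)_t$, for real functions with $\|\alpha\|_1\le\log T$, $|g|,|g'|\le L'$ and $\|g-g'\|_\infty\le T^{-\gamma-1/2-\theta}$.*

*(ii) The vectors $\big(\int e^{itu}\,\Gamma(du)\big)_t$, for signed measures $\Gamma$ on $[-L',L']$ that have total variation at most $T$ and are carried by at most $T^{1-\theta}$ cells.*

*Proof.* (i) Write $e^{itg}-e^{itg'}=\int_{g'}^{g}ite^{itu}du$, and put $\omega=T^{-\gamma-1/2-\theta}\log T$. The vector then equals $\omega\,E\{B(ite^{itV})_t\}$ for some random $B\in\{-1,0,1\}$ and $V\in[-L',L']$.

The vector inside the expectation has norm at most $2T$. With $K=\lceil T^{1-\theta}\rceil$, some realization of the average of $K$ independent copies is therefore within $2T/\sqrt K$ of the expectation. Rounding each $V$ to a multiple of $T^{-2}$ changes the average by at most $4$. This leaves at most $(CT^2)^K$ centres, and the total error is at most $CT^{-\gamma-\theta/2}\log T$.

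(ii) On a cell with left endpoint $u_j$, expand

$$e^{itu}=e^{itu_j}\sum_{l\ge0}\frac{(it/T)^l}{l!}\{T(u-u_j)\}^l .$$

Truncation after $C\log T$ terms has error at most $T^{-\gamma-3}$. Round the integrals of $\{T(u-u_j)\}^l$ against $\Gamma$ over each cell to multiples of $T^{-\gamma-3}$. The total error is $O(T^{-\gamma-2})$. There are at most $\exp(CT^{1-\theta}\log^2T)$ choices of cells and rounded integrals. ∎

**Lemma 2.** *There are $b>0$, nonrandom sets $\mathcal F_T\subset\mathcal F(L)$ with $\log|\mathcal F_T|\le T^{1-b}$ for large $T$, and negligible sets $\mathcal Z_T$ with the following property. Almost surely, for all large $T$, every $f\in\mathcal F(L)$ has an $f'\in\mathcal F_T$ such that*

$$\|f-f'\|_\infty\le1/T,\qquad \big(\Phi_w(t;f)-\Phi_w(t;f')\big)_t\in\mathcal Z_T\quad(w=0,1).$$

*Proof.* Almost surely, $\|\nu_w^\circ\|_2+\|Z_w\|_2\le\log T$ for large $T$.

For $\mathcal A^r$, choose $\theta\in(0,1)$ with $\gamma+1/2+\theta<r$, and let $\mathcal F_T$ be a $T^{-\gamma-1/2-\theta}$-net. The claim follows from (4) and Lemma 1(i).

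For $\mathcal C^r$, choose $\theta\in(0,1)$ so small that

$$r(1-\theta)>\gamma+\tfrac12+\theta,\qquad p\{1+(\gamma+1)\theta\}<r. \tag{5}$$

Put $\Omega=T^{1-\theta}$ and $\eta=T^{-1-(\gamma+1)\theta}$. Let $\mathcal F_T$ be an $\eta$-net, which has the required size by (4) and (5). Fix $w$ and write $\nu_w=\nu^{\rm lo}+Z^{\rm hi}$, where $Z^{\rm hi}$ contains the terms of $Z_w$ with $|k|>\Omega$.

*Low frequencies.* We show that $(\int e^{itf}\nu^{\rm lo})_t$ lies in a negligible set for all $f\in\mathcal F(L)$.

We first remove the boundary of $\chi$. Let $\vartheta\in C^\infty(\mathbb R)$ be $0$ on $(-\infty,0]$, $1$ on $[1,\infty)$, and strictly increasing between. Substituting $x^s=\vartheta(y^s)$ gives

$$\int_\chi e^{itf}\nu^{\rm lo}dx=\int_{\mathbb R^p}e^{itF}\alpha\,dy .$$

Here $\|F\|_r\le C$ on $\mathbb R^p$, and $\alpha$ is smooth and supported in $\chi$. We have $\|\alpha\|_1\le\log T$. Cauchy–Schwarz applied to the cosine series gives $|D^j\alpha|\le C_j\Omega^{j+p/2}\log T$.

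Let $\tilde F$ be the convolution of $F$, at scale $1/\Omega$, with a smooth compactly supported kernel that has integral one and vanishing moments of orders $1,\dots,\lceil r\rceil$. Then

$$\|\tilde F-F\|_\infty\le C\Omega^{-r},\qquad\|\tilde F\|_r\le C,\qquad|D^j\tilde F|\le C_j\Omega^{j-1}\quad(j\ge1).$$

By (5) and Lemma 1(i), replacing $F$ by $\tilde F$ changes the vector by a member of a negligible set.

Put $\varrho=T^{-\theta/(4r)}$ and $\Omega_1=\Omega\varrho^{1-r}$. Let $\zeta=\zeta_0(\varrho^{1-r}\nabla\tilde F)$, where $\zeta_0:\mathbb R^p\to[0,1]$ is smooth, vanishes on the unit ball and equals one outside the ball of radius 2. On the support of $\zeta$, put $V=\nabla\tilde F/|\nabla\tilde F|^2$. The chain rule gives

$$|D^j\zeta|\le C_j\Omega_1^j,\qquad|D^jV|\le C_j\varrho^{1-r}\Omega_1^j .$$

Since $e^{it\tilde F}=(it)^{-1}V\cdot\nabla e^{it\tilde F}$, each integration by parts gains a factor $\varrho^{1-r}\Omega_1/T\le T^{-\theta/2}$. After a fixed number of steps,
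$$\int e^{it\tilde F}\zeta\alpha=O(T^{-\gamma-1}).$$

For the remaining part we use the following result (Yomdin 1983; Yomdin and Comte 2004). *If $P$ is a polynomial of degree at most $d$ on $\mathbb R^p$ and $B$ is a ball of radius $\varrho$, then $\{P(y):y\in B,\ |\nabla P(y)|\le\tau\}$ is covered by $C(p,d)$ intervals of length $\tau\varrho$.*

Cover $\chi$ by $C\varrho^{-p}$ balls of radius $\varrho$. On each ball, the Taylor polynomial of degree $\lceil r\rceil-1$ approximates $\tilde F$ within $C\varrho^r$, and its gradient approximates $\nabla\tilde F$ within $C\varrho^{r-1}$. Hence the values of $\tilde F$ on $\chi\cap\{|\nabla\tilde F|\le2\varrho^{r-1}\}$ are covered by $C\varrho^{-p}$ intervals of length $C\varrho^r$.

Since $\varrho^r\ge1/T$, these values meet at most $CT\varrho^{r-p}$ cells. As $r>p$, Lemma 1(ii), with a smaller $\theta$, applies to $(\int e^{it\tilde F}(1-\zeta)\alpha)_t$.

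*High frequencies.* Fix $f'\in\mathcal F_T$, and let $\mathcal B=\{f\in\mathcal F(L):\|f-f'\|_\infty\le\eta\}$. Call a cell *heavy* if its preimage under $f'$ has volume greater than $T^{\theta-1}$. There are at most $T^{1-\theta}$ heavy cells. Let $H$ be the union of their preimages.

For $f\in\mathcal B$, both $f$ and $f'$ map $H$ into the heavy cells and their neighbours. So Lemma 1(ii), with a smaller $\theta$, applies to $(\int_H(e^{itf}-e^{itf'})Z^{\rm hi})_t$. It remains to bound

$$G(f)=\Big(\int_{\chi\setminus H}(e^{itf}-e^{itf'})Z^{\rm hi}\Big)_t .$$

Let $P(u)=\sum_tz_te^{itu}$ with $\sum|z_t|^2=1$. For each cell $I$ meeting $[-L,L]$, let $I^*$ be its union with its two neighbours. The inequality $\sup_J|Q|^2\le2|J|^{-1}\int_J|Q|^2+2|J|\int_J|Q'|^2$ for intervals $J$, together with Parseval's identity, gives
$$\sum_I\sup_{I^*}|P'|^2\le CT^3.$$
Consequently, for $f_1,f_2\in\mathcal B$,

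$$\int_{\chi\setminus H}|P(f_1)-P(f_2)|^2\le CT^{2+\theta}\|f_1-f_2\|_\infty^2 .$$

Thus $G(f_1)-G(f_2)$ is a centred Gaussian vector in $\mathbb R^{2T}$ with standard deviation at most $v\|f_1-f_2\|_\infty$ in every direction, where $v=C\Omega^{-\gamma}T^{1+\theta/2}$. Gaussian concentration gives, in the Euclidean norm,

$$P\big\{|G(f_1)-G(f_2)|>v\|f_1-f_2\|_\infty(\sqrt{2T}+u)\big\}\le e^{-u^2/2}. \tag{6}$$

Take $\{f'\}$ as the net of level zero. For $j\ge1$, take an $\eta2^{-j}$-net inside $\mathcal B$ with log-cardinality at most $T2^j$, which is possible for large $T$ by (4) and (5). Apply (6) with $u^2=8T2^j$ to all pairs from levels $j$ and $j-1$, and to all $f'$. The total failure probability is at most $\sum_{j\ge1}\exp(-2T2^j)$, which is summable in $T$.

The map $G$ is continuous and $G(f')=0$. Telescoping along the nets and applying the Borel–Cantelli lemma, we obtain almost surely, for all large $T$, all $f'$ and all $f\in\mathcal B$,

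$$\|G(f)\|_T\le T^{-1/2}\sum_{j\ge1}3v\eta2^{-j}\big(\sqrt{2T}+\sqrt{8T2^j}\big)\le Cv\eta\le CT^{-\gamma-\theta/2}.$$

Balls of this radius are negligible. Adding the parts proves the lemma. ∎

**Lemma 3.** *Let $f,g\in\mathcal F(L)$ satisfy $\operatorname{osc}(f-g)\ge\delta$, with $0<\delta\le1$. Let $I\subset(T,2T]$ be a subset of an arithmetic progression of step $\Delta$, where $T\ge\Delta\ge C\delta^{-1-1/a}$. For $t\in I$, let $(v_t,u_t)$ be a unit vector in $\mathbb C^2$, let $y_t\in\mathbb C$, and put $U_t=v_te^{itf}+u_te^{itg}$.*

*Suppose that either $\operatorname{osc}f$ and $\operatorname{osc}g$ are both at least $\delta$, or $|u_t|=|v_t|$ for all $t$. Then, with $\omega=cT^{-\gamma}\delta^{p(\gamma+1)/(2a)}$ and $0<\eta\le\omega$,*

$$P\Big\{\Big|\int U_tZ-y_t\Big|\le\eta\text{ for all }t\in I\Big\}\le(\eta/\omega)^{|I|/5600}.$$

*Proof.* Put $\tau_0=\delta/(2p)$. Choose $h=c\delta^{1/a}\le1$ so that the first partial derivatives of $f$, $g$ and $f-g$ vary by at most $\tau_0/20$ on cubes of side $h$. We take the constant $C$ in the statement large enough that $\Delta\tau_0h\ge40$.

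Call $\phi$ *steep* on such a cube $B$ if $|\partial_s\phi-\tau|\le|\tau|/20$ on $B$ for some $s$ and some $|\tau|\ge\tau_0$. Write $\langle\cdot\rangle_B$ for the average over $B$. A steep function satisfies

$$|\langle e^{it\phi}\rangle_B|\le\tfrac1{10}\quad(t\in I),\qquad
\sum_{t\in I}|\langle Fe^{-it\phi}\rangle_B|^2\le3\langle|F|^2\rangle_B\quad(F\in L^2(B)). \tag{7}$$

By Fubini's theorem and Jensen's inequality, it suffices to check (7) on a segment of length $h$ in direction $s$. For the first bound, writing $1=\phi'/\tau+(1-\phi'/\tau)$ gives $2/(t|\tau|h)+1/20\le1/10$.

For the second bound, change variables to $\phi$. The image of the segment is covered by at most $\Delta|\tau|h/\pi$ intervals of length $2\pi/\Delta$. The exponentials are orthogonal on each of them. Bessel's inequality and Cauchy–Schwarz give

$$\sum_t\Big|\int Fe^{-it\phi}\Big|^2\le2|\tau|h\int\frac{|F|^2}{|\phi'|}\le3h\int|F|^2,$$

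which proves (7).

At some point, a partial derivative of $f-g$ has modulus at least $\delta/p$. The same derivative of $f$ or of $g$ then has modulus at least $\tau_0$. After exchanging $(f,v_t)$ and $(g,u_t)$ if necessary, both $f$ and $f-g$ are steep on a cube $B_1\subset\chi$. There are two cases.

- If $|v_t|\ge1/3$ for at least half of $I$, let $I'$ be those indices and put $(B,\phi)=(B_1,f)$.
- Otherwise let $I'$ be the indices with $|v_t|<1/3$. In this case $\operatorname{osc}g\ge\delta$, so $g$ is steep on some cube $B$. Put $\phi=g$.

For $t\in I'$, the quantity $|\langle U_te^{-it\phi}\rangle_B|$ is at least $1/3-1/10$ in the first case and at least $|u_t|-|v_t|$ in the second. Both exceed $1/5$. Write $\ell=|I'|\ge|I|/2$.

Let $\mathsf P$ be the projection onto $\operatorname{span}\{e_k:|k|\le\Lambda\}$, where $\Lambda=10L_1Th^{-p/2}$. Then

$$\|U_t-\mathsf PU_t\|_2\le\frac{\|\nabla U_t\|_2}{\pi\Lambda}\le\frac{h^{p/2}}{10}.$$

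Consider the $\ell\times\ell$ matrix $K_{tt'}=\langle(\mathsf PU_t)e^{-it'\phi}\rangle_B$. Its diagonal entries have modulus at least $1/10$, so its singular values sum to at least $\ell/10$. By (7), their squares sum to at most $3(\sqrt2+1/10)^2\ell\le7\ell$. If $d$ of them are at least $1/20$, then $\ell/10\le\ell/20+\sqrt{7\ell d}$. Hence $d\ge\ell/2800$.

Now $K=QR$, where $Q_{tk}=\int U_te_k$ and $R_{kt'}=\langle e_ke^{-it'\phi}\rangle_B$ for $|k|\le\Lambda$. By (7), $\|R\|\le\sqrt3\,h^{-p/2}$. So $Q$ has $d$ singular values at least $h^{p/2}/(20\sqrt3)$.

The real matrix obtained by stacking $\operatorname{Re}Q$ and $\operatorname{Im}Q$ has Gram matrix $(Q^*Q+\overline{Q^*Q})/2\succeq Q^*Q/2$. It therefore has $d$ singular values at least $h^{p/2}/50$. It follows that the covariance of $(\int U_tZ)_{t\in I'}$, viewed in $\mathbb R^{2\ell}$, has $d$ eigenvalues at least $\omega_1^2$, where

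$$\omega_1=\sigma(1+\Lambda)^{-\gamma}h^{p/2}/50 .$$

Project onto the corresponding $d$ eigenvectors. The event in the lemma confines the projection to a ball of radius $\eta\sqrt\ell$. Bounding the density by $(2\pi\omega_1^2)^{-d/2}$ and the volume of the ball by $(2\pi e\eta^2\ell/d)^{d/2}$ gives probability at most $(88\eta/\omega_1)^d$. Choosing $c$ so that $\omega\le\omega_1/88$ completes the proof. ∎

**Lemma 4.** *There is $c_0=c_0(p,r,\gamma)>0$ such that almost surely, for all $T$ beyond some $T_0$, the following holds for all $f,g\in\mathcal F(L)$ with $\operatorname{osc}(f-g)\ge T^{-c_0}$.*

*(i) $\max_{T<t\le2T}|\Phi_0(t;f)-\Phi_0(t;g)|\ge T^{-\gamma-1}$.*

*(ii) If also $\operatorname{osc}f$ and $\operatorname{osc}g$ are at least $T^{-c_0}$, then $\max_{T<t\le2T}\sigma_{\min}\{M_{f,g}(t)\}\ge T^{-\gamma-1}$, where $\sigma_{\min}$ is the least singular value.*

*Proof.* Let $b\in(0,1)$ serve for both $\mathcal F_T$ and $\mathcal Z_T$ in Lemma 2. The proof of that lemma shows that $b$ can be chosen to depend only on $p,r,\gamma$. Put

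$$c_0=\frac{ab}{4p(\gamma+1)},\quad\delta=\tfrac12T^{-c_0},\quad\Delta=\lceil T^{b/2}\rceil,\quad J=\lfloor T/\Delta\rfloor,\quad\eta=10T^{-\gamma-3b/4},$$

and let $\mathcal T=\{T+\Delta,\dots,T+J\Delta\}$. Since $c_0(1+1/a)\le b/3$, the spacing condition of Lemma 3 holds for large $T$. Also $\eta/\omega\le CT^{-5b/8}$. The root mean square of a vector over $\mathcal T$ is at most $2T^{b/4}$ times its norm $\|\cdot\|_T$.

Suppose that (ii) fails for $f,g$. Take $f',g'$ from Lemma 2. The oscillations of $f'$, $g'$ and $f'-g'$ are at least $\delta$. Add to each of the four entries of $M_{f',g'}$ the appropriate centre from the cover of $\mathcal Z_T$, and call the result $\tilde M$.

The Frobenius norm of $\tilde M-M_{f,g}$ has root mean square at most $4T^{-\gamma-3b/4}$ over $\mathcal T$. Hence $\sigma_{\min}(\tilde M)$ has root mean square at most $\eta/2$, and $\sigma_{\min}\{\tilde M(t)\}\le\eta/\sqrt2$ for at least half of $\mathcal T$.

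At each such $t$, some combination of the two rows with a unit coefficient vector has norm at most $\eta/\sqrt2$. Dividing by the larger coefficient shows that one row is within $\eta$ of the span of the other. So there are $w\in\{0,1\}$ and $I\subset\mathcal T$ with $|I|\ge J/4$ such that

$$\text{row $w$ of $\tilde M(t)$ is within $\eta$ of the span of row $1-w$, for all }t\in I. \tag{8}$$

Fix $f',g'$, the four centres, $w$ and $I$, and condition on $Z_{1-w}$. Row $1-w$ is then a known pair $(z_t,z_t')$. Choose a unit vector $(v_t,u_t)$ with $v_tz_t+u_tz_t'=0$. Then (8) implies

$$\Big|\int(v_te^{itf'}+u_te^{itg'})Z_w-y_t\Big|\le\eta\qquad(t\in I),$$

where $y_t$ does not depend on $Z_w$. By Lemma 3, the probability that (8) holds for any of these choices is at most

$$2^{J+1}\exp(6T^{1-b})\,\big(CT^{-5b/8}\big)^{J/22400}.$$

Since $J\sim T^{1-b/2}$, this is at most $e^{-J}$ for large $T$. The Borel–Cantelli lemma proves (ii).

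If (i) fails, the same approximation shows that the two entries of row $0$ of $\tilde M$ differ by at most $\sqrt2\,\eta$ on at least half of $\mathcal T$. Apply Lemma 3 with $v_t=-u_t=1/\sqrt2$ and take the same union bound. This argument uses only $Z_0$. ∎

*Completion of the proof.* We start with (c). From now on, constants may depend on the realized fields. By symmetry, assume $\operatorname{osc}f\ge\delta/2$. Let $T_1$ be the least integer exceeding both $T_0$ and $(\delta/2)^{-1/c_0}$.

Lemma 4(ii), applied to $(f,-f)$, gives $t\le2T_1$ with $\sigma_{\min}\{M_{f,-f}(t)\}\ge T_1^{-\gamma-1}$. The columns of this matrix are a vector $z$ and its conjugate $\bar z$.

Let $z_0=(\int\nu_0,\int\nu_1)^{\mathsf T}$, which is real and nonzero. The vectors $z$ and $\bar z$ are equally far from the line $\mathbb Cz_0$. Projecting both onto that line produces a singular matrix, so this distance is at least $T_1^{-\gamma-1}/\sqrt2$. Therefore
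$$|\det(z,z_0)|\ge cT_1^{-\gamma-1}.$$

The second column of $M_{f,g}(t)$ is within $2T_1|z_0|\operatorname{osc}g$ of $e^{itg(0)}z_0$. Put $\delta_1=c'T_1^{-\gamma-2}$, with $c'$ small.

- If $\operatorname{osc}g\le\delta_1$, then $|\det M_{f,g}(t)|\ge cT_1^{-\gamma-1}/2$.
- If $\operatorname{osc}g>\delta_1$, apply Lemma 4(ii) to $(f,g)$ with the least integer $T_2$ exceeding $T_1$ and $\delta_1^{-1/c_0}$. Since $|\det M|\ge\sigma_{\min}(M)^2$, some $t\le2T_2$ has $|\det M_{f,g}(t)|\ge T_2^{-2\gamma-2}$.

As $T_1\le T_2\le C\delta^{-(\gamma+2)/c_0^2}$, part (c) follows.

Under the hypothesis of (a), $\psi_w(t)=\varphi_{\varepsilon'}(t)\Phi_w(t;g)$, so the left side of (2) vanishes. Every characteristic function is nonzero near the origin, and thus $\det M_{f,g}$ vanishes there. It is an entire function of $t$ because $f$ and $g$ are bounded, so it vanishes identically. Part (c) gives $\operatorname{osc}(f-g)=0$.

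In (b), the same argument gives $\Phi_0(\cdot;f)=\Phi_0(\cdot;g)$. By Lemma 4(i), $f-g$ is constant. Differentiating at $t=0$ shows that the constant is zero. ∎

### 8.2. Proof of Theorem 3.2

Both parts use the following observation. Let $\nu$ be an integrable $\mathbb R^q$-valued function on a cube, let $\bar\nu=\int\nu$, and let $V$ be the span of the values of $\nu$ at its interior Lebesgue points. Then there are distinct interior Lebesgue points $x_1,\dots,x_d$ such that

$$\nu(x_1),\dots,\nu(x_d)\text{ span }V,\qquad\sum_jc_j\nu(x_j)=\bar\nu\quad\text{with all }c_j>0. \tag{9}$$

Indeed, $\bar\nu$ is interior, relative to $V$, to the convex cone generated by those values. Otherwise a nonzero linear functional on $V$ would be nonnegative on the cone and nonpositive at $\bar\nu$. It would then vanish on $\nu$ almost everywhere, and hence at every Lebesgue point, which is impossible. Subtracting from $\bar\nu$ a small multiple of the sum of a spanning set of values leaves a point of the cone, and this gives (9).

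**(a)** Fix $s$ and put $G(u)=(P(X^s\le u,W=w))_w$. Apply (9) to $\nu=G'$, for which $\bar\nu=(P(W=w))_w$. Let $R:V\to\mathbb R^d$ be a linear right inverse of $z\mapsto\sum_jz_j\nu(x_j)$. For $\tau\in\mathbb R$ and $y\in V$, consider the equation in $V$

$$\sum_j\big\{G(x_j+\tau c_j+(Ry)_j)-G(x_j)\big\}-\tau\bar\nu=0 .$$

At the origin, the left side vanishes, its derivative in $y$ is the identity, and its derivative in $\tau$ is zero. The implicit function theorem in Hölder classes gives a solution $y(\tau)$ of smoothness $r$, with $y(0)=y'(0)=0$.

For small $\tau_0$, the maps $x_j(\tau)=x_j+\tau c_j+(Ry(\tau))_j$ are therefore increasing diffeomorphisms of smoothness $r$ from $[-\tau_0,\tau_0]$ onto disjoint subintervals of $(0,1)$. Differentiating the equation gives

$$\sum_j\nu(x_j(\tau))\,x_j'(\tau)=\bar\nu .$$

Take the same $\tau_0$ for all $s$, and fix a nonzero odd function $H\in C_c^\infty(-\tau_0,\tau_0)$. Define $f_s(x_j(\tau))=H(\tau)$, and $f_s=0$ elsewhere. Then $f_s$ has smoothness $r$. For every Borel set $E$ not containing zero,

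$$P\{f_s(X^s)\in E,\,W=w\}=|\{\tau:H(\tau)\in E\}|\;P(W=w).$$

Taking complements gives a factorization at zero as well. Thus $f_s(X^s)$ is independent of $W$, and its law is symmetric, nondegenerate and the same for all $s$.

**(b)** We first construct a family of functions on a closed cube $B$ in the interior of $\chi$. Fix a small $\omega>0$, and call $B$ generation zero. To obtain generation $k$, split each cube of generation $k-1$ into $2^p$ equal cubes, and shrink each about its centre by the factor $1-\omega/k^2$. The intersection $K$ of all generations has volume at least $(1-2p\omega)|B|$.

Assign $[0,1]$ to $B$. Recursively assign the $2^p$ equal subintervals of a cube's interval to its children. The resulting coding map $\iota:K\to[0,1]$ sends the uniform law on $K$ to the uniform law on $[0,1]$.

For each cube $Q$ of generation $k\ge1$, choose a smooth $\phi_Q:\chi\to[0,1]$ that equals one on $Q$ and is supported in the interior of the unshrunk cube. We can arrange that $\|\phi_Q\|_r\le C(k^22^k)^r$, with $C$ depending on $B$ and $\omega$.

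Let $h:[0,1]\to[0,1]$ be Lipschitz with $h(0)=0$. Let $h_Q$ be its value at the left endpoint of the interval of $Q$, and let $Q^-$ be the parent of $Q$. Define

$$F_h=\sum_{k\ge1}\ \sum_{Q\text{ of generation }k}(h_Q-h_{Q^-})\phi_Q .$$

Supports within a generation are disjoint, so generation $k$ contributes at most $C\operatorname{Lip}(h)\,2^{-pk}(k^22^k)^r$ to $\|F_h\|_r$. This is summable because $r<p$.

At each point, every partial sum is a convex combination of values of $h$, with weights that do not depend on $h$. Hence $F_h\in\mathcal C^r$ is supported in $B$, and

$$0\le F_h\le1,\qquad F_h=h\circ\iota\ \text{ on }K,\qquad\|F_h-F_{h'}\|_\infty\le\|h-h'\|_\infty. \tag{10}$$

Now let $\nu$ be the vector of densities of $X$ on the events $\{W=w\}$, and take $x_j,c_j$ from (9). Write $c_-=\min c_j$ and $c_+=\max c_j$. For $l=1,2$, choose pairwise disjoint cubes $B_j^l$ of a common small side $\varrho$, with $B_j^l$ inside the cube of side $3\varrho$ centred at $x_j$. Let $K_j^l$ be their Cantor sets, of common volume $v$.

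Using a linear right inverse as in (a), write

$$\nu\,1_{\cup_jB_j^l}=\sum_j\nu(x_j)\big(1_{K_j^l}+\alpha_j^l\big),\qquad\alpha^l=\sum_j|\alpha_j^l| .$$

Since the $x_j$ are Lebesgue points, $\int\alpha^l/v\to0$ as $\varrho,\omega\to0$. Fix $\varrho$ and $\omega$ so that

$$(1+c_+/c_-)\int(\alpha^1+\alpha^2)\le v/2. \tag{11}$$

Let $\mathcal H$ be the set of tuples $(h_j^l)$ of nondecreasing maps $[0,1]\to[0,1]$ that vanish at zero and have Lipschitz constant at most $2c_+/c_-$. It is convex, and compact in the supremum norm.

Given a tuple, put $f^l=\sum_jF_{h_j^l}$, with the $j$th term constructed on $B_j^l$. Write $f_\#\alpha$ for the image of the measure $\alpha\,dx$ under $f$. Define measures on $[0,1]$ by

$$\Gamma=\frac{v}{2c_+}\operatorname{Leb}+\frac1{c_-}\big(f^1_\#\alpha^1+f^2_\#\alpha^2\big),\qquad\Gamma_j^l=c_j\Gamma-f^l_\#\alpha_j^l .$$

Each $\Gamma_j^l$ dominates $vc_-/(2c_+)$ times Lebesgue measure, and has mass at most $v$ by (11). Add an atom at zero to bring its mass to $v$, divide by $v$, and let $\tilde h_j^l$ be the quantile function of the resulting law. The domination implies $(\tilde h_j^l)\in\mathcal H$.

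By (10), these laws depend weakly continuously on the tuple. Their quantile functions are uniformly Lipschitz, so they depend continuously on it in the supremum norm. Schauder's theorem therefore gives a tuple with $\tilde h_j^l=h_j^l$ for all $j$ and $l$.

For this tuple, (10) shows that $f^l_\#1_{K_j^l}=\Gamma_j^l$ on $(0,1]$. Hence, for every Borel set $E\subset(0,1]$,

$$\int_{\{f^l\in E\}}\nu=\sum_j\nu(x_j)\big\{\Gamma_j^l(E)+f^l_\#\alpha_j^l(E)\big\}=\Gamma(E)\,\bar\nu .$$

Taking complements handles the value zero. Thus $f^1(X)$ and $f^2(X)$ are each independent of $W$ and have the same law. This law is nondegenerate because it has a Lebesgue part. The supports of $f^1$ and $f^2$ are disjoint. ∎

### 8.3. Proof of Theorem 3.3

The conditioning event has positive probability, so (a) follows from Theorem 3.1(a) and (b).

Integrating $Z_w$ over all coordinates but one leaves a one-dimensional cosine series whose $j$th coefficient has standard deviation $\sigma(1+j)^{-\gamma}$. For an integer $0\le k<\gamma-1/2$, its $k$th derivative has increment variance $O(|u-u'|^{2a})$ for every $a<\min\{1,\gamma-1/2-k\}$. By Kolmogorov's continuity criterion for Gaussian processes, the series is almost surely Hölder of every order below $\gamma-1/2$. So Theorem 3.2(a) applies at every smoothness in $(1,\gamma+1/2)$.

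If $r<r_0$, one of the two parts of Theorem 3.2 now gives $f,g\in\mathcal F$ with nonconstant difference, such that $f(X)$ and $g(X)$ have the same nondegenerate law and each is independent of $W$. They produce the same law of $(Y,W)$ with any given noise.

Finally, let $X'$ be an independent copy of $X$. The zero regression function with noise $f(X')+\varepsilon$ produces that same law. Since $S(f)\ne\emptyset=S(0)$, no selector is consistent in both models. ∎

### 8.4. Proof of Theorem 3.4

Let $D(g)$ be the population version of $\hat D(g)$. By (2),

$$D(g)=\int|\varphi_\varepsilon(t)|\,|\det M_{f,g}(t)|\,\Pi(dt),\qquad D(f)=0 .$$

Both $D$ and $\hat D$ are 1-Lipschitz in the supremum norm. For fixed $g$,

$$|\hat D(g)-D(g)|\le\sum_{w}\int\big(|\hat\psi_w-\psi_w|+|\hat\Phi_w(\cdot;g)-\Phi_w(\cdot;g)|\big)\,d\Pi .$$

The right side has mean at most $4N^{-1/2}$. Changing one observation changes it by at most $2/n$ or $2/m$. By McDiarmid's inequality, it exceeds its mean by $u$ with probability at most $\exp(-Nu^2/4)$.

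Apply this with $u=\lambda/12$ on a $(\lambda/12)$-net of $\mathcal F(L)$, whose log-cardinality is at most $CN^{1/4}$ by (4). For large $N$, uniformly in $f$ and the noise law, the event

$$\sup_{g\in\mathcal F(L)}|\hat D(g)-D(g)|\le\lambda/3 \tag{12}$$

has probability at least $1-e^{-c\sqrt N}$. On this event, comparison with $f$ in (3) gives $\hat D(\hat f)+\lambda|\hat S|\le2\lambda/3+\lambda|S(f)|$. Therefore

$$|\hat S|\le|S(f)|,\qquad D(\hat f)\le(p+1)\lambda. \tag{13}$$

If $s\notin\hat S$, then $\operatorname{osc}(\hat f-f)\ge\delta_s(f)$. So (13) implies $\hat S=S(f)$ as soon as $\operatorname{osc}(\hat f-f)<\min_{s\in S(f)}\delta_s(f)$.

**(a)** If $D(g)=0$, then $\det M_{f,g}$ vanishes near zero and hence everywhere. By Theorem 3.1(c), $f-g$ is then constant. Since $\mathcal F(L)$ is compact, $D$ is bounded away from zero on $\{g\in\mathcal F(L):\operatorname{osc}(f-g)\ge\delta\}$ for every $\delta>0$. Now (13) and $\lambda\to0$ prove (a).

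For the choice in Section 4.2, let $L_*$ be the least positive integer for which $\mathcal F(L_*)$ contains $f$ up to a constant. The same compactness argument gives $\min_{\mathcal F(L)}D>0$ for each positive integer $L<L_*$. On the event (12) for $L_*$, the chosen radius thus equals $L_*$ for large $N$.

**(b)** Let $\delta=\min\{1,\operatorname{osc}(\hat f-f)\}$, which we may assume positive. The function $t\mapsto\det M_{f,\hat f}(t)$ is Lipschitz, with a constant depending only on $L$. By Theorem 3.1(c), its modulus is at least $c\delta^A$ on an interval of length $c\delta^A$ inside $[0,C\delta^{-A}]$. Hence

$$(p+1)N^{-1/4}\ge D(\hat f)\ge c\,\delta^{5A}\inf_{0\le t\le C\delta^{-A}}|\varphi_\varepsilon(t)| .$$

The first noise condition gives $\delta\le CN^{-1/\{4A(5+\beta)\}}$. The second gives $\delta\le C(\log N)^{-1/(A\beta)}$. Both bounds are below one for large $N$, so they apply to $\operatorname{osc}(\hat f-f)$. ∎

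### 8.5. Proof of Theorem 3.5

Let $W$ take $q$ values. Put $k=\lceil2\log n/\log\log n\rceil$ and $J=qk+1$. Choose $\phi\in C_c^\infty(0,1)$ with $0\le\phi\le1$ and maximum one. For $z$ on the boundary of $[-1,1]^J$, define

$$f_z(x)=c_1J^{-r}\sum_{j=1}^Jz_j\,\phi(Jx^1-j+1).$$

These functions lie in $\mathcal A^r(L)$ if $c_1\le1$ is small enough.

Apply the Borsuk–Ulam theorem to the $qk$ numbers $E\{f_z(X)^l1(W=w)\}$, $1\le l\le k$. It gives a $z$ for which they all agree at $z$ and $-z$.

The $N(u,1)$ density equals the standard normal density times $\sum_lH_l(y)u^l/l!$, where $H_l$ is the $l$th Hermite polynomial. Under $N(0,1)$, we have $E|H_l|\le\sqrt{l!}$. Since $|f_z|\le1/k$, the $L^1$ distance between the laws of $(Y,W)$ under $f_z$ and $f_{-z}$ is at most

$$2\sum_{l>k}k^{-l}=o(1/n).$$

The validation data have the same law in both models. Hence the total variation distance between the two laws of the full data tends to zero. On the other hand, $\operatorname{osc}(f_z-f_{-z})\ge2c_1J^{-r}$. Under one of the two models, every estimator therefore has error at least $c_1J^{-r}$ with probability at least $1/2-o(1)$. ∎
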